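\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\mc}{\mathcal}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Smax}{\mathbb{S}^{\star}}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\bar{\tau}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\title{Robust Koopman MPC with a Nearly Maximal Region of Attraction\\
for Lifted Models with Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman liftings turn constrained nonlinear control into the control of an
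uncertain linear model. A recent tube-based model predictive control (MPC)
scheme applies this idea to systems with a known constant state delay. This
article allows the delay to vary arbitrarily within a known range, whether or
not it is measured. We assume a polyhedral bound on the modeling error and a
control invariant terminal polytope that lies strictly inside the constraints.
We prove recursive feasibility, constraint satisfaction, and convergence to a
tube with a gain independent of the delay. For every $\eps\in(0,1)$, the
controller can be tuned so that its region of attraction contains $1-\eps$
times the largest set from which any causal controller can satisfy the
constraints of the uncertain lifted model. The size of its quadratic programs
depends on $\eps$, the model, the terminal polytope and the lower delay bound,
but not on the upper delay bound. For symmetric data and a sufficiently wide
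delay range, we also show that the terminal assumption is necessary, and the
limiting tube can be chosen optimal, up to a factor $1+\eps$. Our size bounds
grow at least exponentially in $1/\eps$.
\end{abstract}

\section{Introduction}

A finite-dimensional approximation of the Koopman operator predicts a vector of
observables by a linear recursion. Used inside model predictive control (MPC),
it replaces a nonlinear program by a quadratic program (QP)~\cite{korda}.

The approximation error has to be accounted for in the design. Tube-based
Koopman MPC was developed in~\cite{zhang22}. Stability under sufficiently small
proportional errors was proved in~\cite{schimperna}, and contraction metrics
give tubes for bilinear Koopman models~\cite{dejong,higuchi}. These works treat
delay-free systems.

The closest work is that of Zhang, Yao, Xu, You and Hu~\cite{source}. Their
Theorem~1 states recursive feasibility and convergence to a tube for a known
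constant delay. It requires linear gains that satisfy a Lyapunov--Krasovskii
inequality, and it does not compare the feasible set or the tube with the best
possible ones. For linear systems, an MPC based on matrix inequalities handles
an unknown delay~\cite{jeong}. For constant delays, \cite{chen} gives a robust
QP whose number of variables is independent of the delay, and \cite{liu}
reduces maximal controlled invariant sets under input delay to a delay-free
computation.

For a time-varying state delay there are two standard set-theoretic routes.
Stacking the history gives an exact description, but its dimension and its
number of modes grow with the delay bound. Invariant sets in the original state
space, called D-invariant sets, are cheap but conservative. They are surveyed
in~\cite{laraba}, which also relates their existence for autonomous systems to
stability under time-varying delays. We know of no earlier design for
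time-varying delays that approaches the exact region with a problem size
independent of the upper delay bound.

This article makes three contributions, under the error bound of
Assumption~\ref{as:model}.
\begin{enumerate}[(i)]
\item Theorem~\ref{th:loop} extends \cite[Theorem~1]{source}, read as in
Remark~\ref{rem:source}, to delays that vary arbitrarily in a range
$[\tl,\tu]$. A control invariant polytope (Assumption~\ref{as:term}) replaces
the linear gains and the matrix inequality.
\item Under the same assumption, Theorem~\ref{th:region} recovers the maximal
region up to a factor $1-\eps$ with QPs of size independent of $\tu$. If the
competing controller must tolerate $d$ extra steps of delay variation, for $d$
above a threshold independent of the range, then size $O((1+\tu/d)^2)$ suffices
uniformly in $\tl$.
\item Theorem~\ref{th:tube} shows, for symmetric data and wide ranges, that
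Assumption~\ref{as:term} and the limiting tube lose at most a factor $1+\eps$
against controllers with arbitrary memory.
\end{enumerate}
Optimality always refers to the uncertain lifted model, not to a controller
that knows the nonlinear dynamics.

The controller is built from known parts: scenario trees~\cite{scokaert}, tubes
with vertex controls~\cite{langson,villanueva}, their
combination~\cite{subramanian}, dual-mode operation~\cite{michalska}, and gauge
functions~\cite{blanchini}. Averaging shifted local solutions is familiar from
local algorithms for linear programs~\cite{floreen}. The new step is
Lemma~\ref{le:sat}. It shows that, in a bounded number of steps, a safe
trajectory can be made to visit points whose convex hull nearly contains a
nearly control invariant set. A varying delay can recall all of these points
later. Hence little is lost when a long stretch of the prediction is
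represented by one set.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:mpc} gives the
controller and its closed-loop properties. Section~\ref{sec:opt} proves the
optimality results, Section~\ref{sec:ex} contains two examples, and
Section~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notation:}
Time intervals are intervals of integers. The norm $\|\cdot\|$ is the maximum
norm, $\Bl$ is its unit ball, and $\oplus$ is the Minkowski sum. Polytopes are
compact. If $0\in\operatorname{int}\mc Z$, then
$|s|_{\mc Z}=\min\{\gamma\ge0: s\in\gamma\mc Z\}$. We use the
\emph{cancellation law}: if $\mc A\oplus\mc B\subseteq\mc G\oplus\mc B$, where
$\mc B$ is nonempty and compact and $\mc G$ is closed and convex, then
$\mc A\subseteq\mc G$. It follows by comparing support functions.

\section{Control problem and preliminaries}\label{sec:prob}

\subsection{Control problem formulation}

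Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,x_{k-\tau_k},u_k)+w_{o,k},\qquad \tau_k\in\T=[\tl,\tu],
\end{equation}
where $0\le\tl\le\tu$, $\tu\ge1$, $f(0,0,0)=0$ and $w_{o,k}\in\mc W_o\ni0$. The
state and the initial history $x_{-\tu},\dots,x_0\in\mc X$ are measured. The
task is to regulate the state while keeping $x_k\in\mc X\subset\mathbb R^n$ and
$u_k\in\mc U\subset\mathbb R^m$. The range $\T$ is known and the sequence
$\tau_k$ is arbitrary. We treat two cases together:
\begin{itemize}
\item[(M)] $\tau_k$ is measured before $u_k$ is chosen, and future delays are
unknown;
\item[(U)] $\tau_k$ is unmeasured.
\end{itemize}
One case is fixed throughout. The setting of~\cite{source} is case (M) with
$\tl=\tu$.

\subsection{Koopman model}

Let $s=\Psi(x)\in\mathbb R^{n_\psi}$ be the lifted state, and let $A,A_d,B$ be
the matrices of a lifted predictor, obtained for example by the regression
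in~\cite{source}. Let $\mc W$ be a polytope with the origin in its interior,
and let $h\ge0$ be a maximum of finitely many linear functions. Writing $p$ for
the delayed lifted state, define for $\rho\ge0$
\[
\mc F_\rho(s,p,u)=As+A_dp+Bu+\big(h(s,p,u)+\rho\big)\mc W .
\]

\begin{assumption}[Lifted model]\label{as:model}\hfill
\begin{enumerate}[(i)]
\item There are $c_1,c_2>0$ with $c_1\|x\|\le\|\Psi(x)\|\le c_2\|x\|$ on
$\mc X$.
\item There is a function $\omega:\mc W_o\to[0,1]$ such that, for all
$x,x'\in\mc X$, $u\in\mc U$ and $w_o\in\mc W_o$,
\[
\Psi\big(f(x,x',u)+w_o\big)\in\mc F_{\omega(w_o)}\big(\Psi(x),\Psi(x'),u\big).
\]
\item There is a polytope $\mc Y\subset\mathbb R^{n_\psi+m}$ with the origin in
its interior such that, for
$x\in\mc X\cup(f(\mc X,\mc X,\mc U)\oplus\mc W_o)$, the inclusion
$(\Psi(x),u)\in\mc Y$ implies $x\in\mc X$ and $u\in\mc U$.
\end{enumerate}
\end{assumption}

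The choice $h=0$, $\omega\equiv1$ is the fixed uncertainty set of
\cite[Theorem~1]{source}. The state- and input-dependent bound of
\cite[Section~4]{source}, written in polyhedral norms, corresponds to a
weighted sum of norms $h$ and to $\omega(w_o)$ proportional to $\|w_o\|$. Any
error in reconstructing $x$ from $s$ is absorbed in $\mc Y$.

Let $\mc S$ be the projection of $\mc Y$ onto the $s$-coordinates. Fix $R$ with
$\mc S\subseteq R\Bl$, and fix $\kappa$ such that, for all $e,e',e''\in\Bl$,
\begin{equation}\label{eq:kappa}
|Ae+A_de'+e''|_{\mc W}+h(e,e',0)\le\kappa,\qquad |(e,0)|_{\mc Y}\le\kappa .
\end{equation}
These constants do not depend on $\T$.

\section{Robust Koopman MPC for time-varying delays}\label{sec:mpc}

We first set up a calculus for one-step transitions between sets. We then
state the controller and prove its closed-loop properties.

\subsection{Transitions between sets}

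\begin{definition}[Transition]
We write $(\mc C,\mc D)\xrightarrow{\rho,\,\mc V}\mc G$ if for all $s\in\mc C$
and $p\in\mc D$ there is $u$ with $(s,u)\in\mc V$ and
$\mc F_\rho(s,p,u)\subseteq\mc G$. In case (U), $u$ must not depend on $p$. A
plain arrow means $\rho=1$ and $\mc V=\mc Y$.
\end{definition}

A transition remains valid if $\mc C$, $\mc D$ or $\rho$ is decreased, or if
$\mc V$ or $\mc G$ is enlarged.

\begin{lemma}[Rules for transitions]\label{le:rules}\hfill
\begin{enumerate}[(i)]
\item If $(\mc C_i,\mc D_i)\xrightarrow{\rho_i,\,\mc V_i}\mc G_i$ and
$\lambda_i\ge0$ for finitely many $i$, then
\[
\Big(\bigoplus\lambda_i\mc C_i,\ \bigoplus\lambda_i\mc D_i\Big)
\xrightarrow{\sum\lambda_i\rho_i,\ \bigoplus\lambda_i\mc V_i}
\bigoplus\lambda_i\mc G_i .
\]
\item If $\mc V$ and $\mc G$ are convex, then $\mc C$ and $\mc D$ may be
replaced by their convex hulls.
\item Let $\rho,\alpha,\delta\ge0$ and
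$(\mc C,\mc D)\xrightarrow{\rho+\kappa\delta,\ \alpha\mc Y}\mc G$. Suppose that
$\tilde{\mc C}\subseteq\mc C\oplus\delta\Bl$,
$\tilde{\mc D}\subseteq\mc D\oplus\delta\Bl$ and
$\mc G\subseteq\tilde{\mc G}\oplus\delta\Bl$, with $\tilde{\mc G}$ closed and
convex. Then
$(\tilde{\mc C},\tilde{\mc D})
\xrightarrow{\rho,\ (\alpha+\kappa\delta)\mc Y}\tilde{\mc G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ is sublinear, and $\mc W$ is convex and contains $0$. Hence,
for triples $z_i=(s_i,p_i,u_i)$ and $\lambda_i\ge0$,
\begin{equation}\label{eq:sub}
\mc F_{\sum\lambda_i\rho_i}\Big(\sum\lambda_iz_i\Big)
\subseteq\bigoplus\lambda_i\mc F_{\rho_i}(z_i).
\end{equation}

Claim (i): Decompose $s$ and $p$ separately, and combine the given inputs with
the weights $\lambda_i$.

Claim (ii): For convex combinations $s=\sum\lambda_as_a$ and
$p=\sum\lambda'_bp_b$, combine the inputs of the pairs $(s_a,p_b)$ with the
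weights $\lambda_a\lambda'_b$.

Claim (iii): Write $\tilde s=s+\delta e$ and $\tilde p=p+\delta e'$, and use
the input $u$ of the pair $(s,p)$. By~\eqref{eq:kappa},
$(\tilde s,u)\in(\alpha+\kappa\delta)\mc Y$ and
\[
\mc F_\rho(\tilde s,\tilde p,u)\oplus\delta\Bl
\subseteq\mc F_{\rho+\kappa\delta}(s,p,u)
\subseteq\tilde{\mc G}\oplus\delta\Bl .
\]
Now cancel $\delta\Bl$. In case (U), all three constructions give an input that
does not depend on the delayed state.
\end{proof}

\begin{assumption}[Terminal set]\label{as:term}
There are polytopes $\mc Z\supseteq\mc W$ and $\mc Y_f\ni0$ and a number
$\mu\in(0,1)$ such that $\mc Y_f\subseteq\mu\mc Y$ and
$(\mc Z,\mc Z)\xrightarrow{1,\,\mc Y_f}\mc Z$.
\end{assumption}

This assumption does not involve $\T$, and it implies
$\mc Z\subseteq\mu\mc S$. Fix $\beta\in(0,1)$ with $\beta\mc Z\subseteq\mc W$.

\begin{remark}\label{rem:source}
In~\cite{source} the error obeys $e^+=Fe+F_de_{-\tau}+w$, with $F=A+BK$ and
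$F_d=A_d+BK_d$. Each stored error is constrained separately to a set
$\mc Z_s$. Recursive feasibility therefore rests on
\begin{equation}\label{eq:Dinv}
F\mc Z_s\oplus F_d\mc Z_s\oplus\mc W\subseteq\mc Z_s .
\end{equation}
The set $\bigoplus_i(F+F_d)^i\mc W$ proposed there need not
satisfy~\eqref{eq:Dinv}. For scalar $F=-F_d=0.4$ and $|w|\le1$ it equals
$\mc W$, although two unit disturbances take the error from $0$ to $1.4$. We
therefore read \cite[Theorem~1]{source} with~\eqref{eq:Dinv}, with the
analogous invariance of the terminal set, and with the input constraint
tightened by $K\mc Z_s\oplus K_d\mc Z_s$. If $\mc Z_s\ni0$ is a polytope and
the origin is interior to the tightened constraints, then
Assumption~\ref{as:term} holds in case (M) with $h=0$, $\mc Z=\mc Z_s$ and
$u=Ks+K_dp$.
\end{remark}

\subsection{Robust Koopman MPC with sets updates}

A \emph{design} consists of three items.
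\begin{enumerate}[1)]
\item \emph{Templates} $\mc P_1=\mc Z,\mc P_2,\dots,\mc P_\nu$, which are
polytopes. A cross-section is a set $\hat s+\bigoplus_i\lambda_i\mc P_i$ with
parameters $\hat s\in\mathbb R^{n_\psi}$ and $\lambda\ge0$.
\item Fixed \emph{history polytopes} $\mc C_j\ni s_j$ for $j\in[-\tu,-1]$.
\item A \emph{schedule}. This is a horizon $N\ge\tu$ and a partition of $[0,N]$
into intervals, called blocks. Some one-element blocks, including $\{0\}$, are
marked as \emph{point instants}.
\end{enumerate}
Below, $\mathbf C_l=(\mc C_0,\dots,\mc C_l)$ denotes a sequence of
cross-sections whose parameters are constant on each block, with $\lambda=0$ at
the point instants. We put
\[
\mc D_l=\conv\bigcup_{\tau\in\T}\mc C_{l-\tau}.
\]

Define sets $\mc R_l$ of such sequences backward in time. Let
$\mathbf C_N\in\mc R_N$ if $\mc C_j\subseteq\mu^{-1}\mc Z$ for all
$j\in[N-\tu,N]$. For $l<N$, a \emph{target} of $\mathbf C_l$ is
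\begin{itemize}
\item the set $\{s:(\mathbf C_l,\{s\})\in\mc R_{l+1}\}$, if $l+1$ is a point
instant;
\item any $\mc C_{l+1}$ with $(\mathbf C_l,\mc C_{l+1})\in\mc R_{l+1}$,
otherwise.
\end{itemize}
Let $\mathbf C_l\in\mc R_l$ if $(\mc C_l,\mc D_l)\to\mc G$ for some target
$\mc G$. Thus the prediction branches at the point instants and is an ordinary
tube elsewhere.

At time $k$, compute $\gamma_k=\max_{j\in[k-\tu,k]}|s_j|_{\mc Z}$. If
$\gamma_k>1/\mu$, optimize over $\mathbf C_k$, a target $\mc G$ of
$\mathbf C_k$, and $u_k$, subject to
\begin{equation}\label{eq:P1}
s_j\in\mc C_j\ \ (0\le j\le k),\qquad (s_k,u_k)\in\mc Y,\qquad
\mc F_1(s_k,p,u_k)\subseteq\mc G .
\end{equation}
If $\gamma_k\le1/\mu$, optimize over $u_k$ subject to
\begin{equation}\label{eq:P2}
(s_k,u_k)\in\gamma_k\mc Y_f,\qquad
\mc F_{\gamma_k}(s_k,p,u_k)\subseteq\gamma_k\mc Z .
\end{equation}
In case (M), $p=s_{k-\tau_k}$. In case (U), the last inclusion is imposed for
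all $p\in\mc D_k$ in~\eqref{eq:P1}, and for all $p\in\gamma_k\mc Z$
in~\eqref{eq:P2}. The cost is any nonnegative convex quadratic function of the
decision variables, such as a weighted sum of the squared predicted vertices
and inputs. Only feasibility is used in the proofs.

\begin{algo}\label{alg}
Fix a design. At each time $k\ge0$, measure $x_k$ and update $s_k=\Psi(x_k)$
and $\gamma_k$. Solve~\eqref{eq:P1} if $\gamma_k>1/\mu$ and~\eqref{eq:P2}
otherwise, and apply $u_k$.
\end{algo}

\begin{proposition}[Problem size]\label{pr:size}
Both problems are convex QPs. Suppose that there are $b$ blocks and that all
point instants lie among the first $b_0$ blocks. Then the QPs have at most
$c\,b^2$ variables and constraints. Here $c$ depends only on the model,
$\mc Y_f$, the templates, $b_0$, and the collection of distinct history
polytopes.
\end{proposition}

\begin{proof}
The normal fan of a Minkowski sum of polytopes is the common refinement of the
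normal fans of the summands~\cite[Proposition~7.12]{ziegler}. So the normal fan
of $\bigoplus_i\mc P_i$ refines that of every cross-section. Each cross-section
is therefore the convex hull of a fixed number of generating points, which are
linear in $(\hat s,\lambda)$. It is also described by inequalities with fixed
normals, whose right-hand sides are linear in $(\hat s,\lambda)$.

By Lemma~\ref{le:rules}(ii), a transition into a convex set $\mc G$ need only
be checked for pairs $(s,p)$ of generating points. For such a pair it requires
variables $u$ and $\sigma$ with
\[
(s,u)\in\mc Y,\qquad \sigma\ge h(s,p,u)+1,\qquad
As+A_dp+Bu+\sigma\xi\in\mc G
\]
for every vertex $\xi$ of $\mc W$. In case (U), pairs with the same $s$ share
$u$. By backward induction, each $\mc R_l$ is a projection of a polyhedron, so
all targets are convex. If $l+1$ is a point instant, the description of
$\mc R_{l+1}$ is repeated once for each triple $(s,p,\xi)$. The product of
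these multiplicities is bounded in terms of $b_0$ and the other listed data.

As $l$ increases, the block of $l$, the block of $l+1$, and the collection of
blocks meeting $l-\T$ change at most $4b$ times in total. If there are $H$
distinct history polytopes, the collection of those indexed by $l-\T$ takes at
most $2^H$ values. Each branch thus contains at most $(4b+1)2^H$ distinct
transitions, each of size $O(b+H)$. On each block, the conditions
$s_j\in\mc C_j$ reduce to one inequality per normal, by taking the maximum over
the measured states. The constraint on $u_k$ is written like a transition.
Problem~\eqref{eq:P2} has a fixed size.
\end{proof}

\begin{theorem}[Closed-loop properties]\label{th:loop}
Let Assumptions~\ref{as:model} and~\ref{as:term} hold, and fix any range $\T$
and any design. Suppose that $\gamma_0\le1/\mu$, or that~\eqref{eq:P1} is
feasible at $k=0$. Then, for all sequences $\tau_k\in\T$ and
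$w_{o,k}\in\mc W_o$, the following hold.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg} is feasible at all times, and $x_k\in\mc X$,
$u_k\in\mc U$ for all $k\ge0$.
\item There is $k_0\le N$ such that $\gamma_k\le1/\mu$ and
$(s_k,u_k)\in\gamma_k\mc Y_f$ for all $k\ge k_0$. For $k\ge k_1\ge k_0$,
\begin{equation}\label{eq:iss}
\gamma_k\le(1-\beta)^{\lfloor(k-k_1)/(\tu+1)\rfloor}\gamma_{k_1}
+\sup_{j\ge k_1}\omega(w_{o,j}).
\end{equation}
In particular, $s_k\to\mc Z$ and $(s_k,u_k)\to\mc Y_f$.
\item If $\omega(0)=0$ and $w_{o,k}\equiv0$, then the origin is stable and
$x_k$, $s_k$, $u_k$ converge to zero exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (i): We argue by induction on $k$. Whichever problem is solved,
$(s_k,u_k)\in\mc Y$. Assumption~\ref{as:model} then gives $x_k\in\mc X$,
$u_k\in\mc U$, and
\[
s_{k+1}\in\mc F_{\omega_k}(s_k,s_{k-\tau_k},u_k),\qquad
\omega_k=\omega(w_{o,k})\le1 .
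\]

Suppose that~\eqref{eq:P1} was solved. Since $s_{k-\tau_k}\in\mc D_k$, we have
$s_{k+1}\in\mc G$. Hence some $\mathbf C_{k+1}\in\mc R_{k+1}$ contains all the
measured states. If $k+1<N$, the transition in the definition of $\mc R_{k+1}$
makes~\eqref{eq:P1} feasible at time $k+1$. If $k+1=N$, then
$\gamma_N\le1/\mu$. So $\gamma_{k_0}\le1/\mu$ for a first instant $k_0\le N$.

Now suppose that $\gamma_k\le1/\mu$. Scaling Assumption~\ref{as:term} by
$\gamma_k$ shows that~\eqref{eq:P2} is feasible. If $\omega_k\le\gamma_k$, then
$s_{k+1}+(\gamma_k-\omega_k)\beta\mc Z\subseteq\gamma_k\mc Z$, and cancellation
gives $|s_{k+1}|_{\mc Z}\le(1-\beta)\gamma_k+\beta\omega_k$. If
$\omega_k>\gamma_k$, then
$s_{k+1}\in\gamma_k\mc Z\oplus(\omega_k-\gamma_k)\mc W\subseteq\omega_k\mc Z$.
In both cases, for every $\bar\omega\ge\omega_k$,
\begin{equation}\label{eq:dec}
|s_{k+1}|_{\mc Z}-\bar\omega\le(1-\beta)\max\{\gamma_k-\bar\omega,0\}.
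\end{equation}
Taking $\bar\omega=1$ gives $\gamma_{k+1}\le\max\{\gamma_k,1\}\le1/\mu$, which
completes the induction.

Claim (ii): Take $\bar\omega=\sup_{j\ge k_1}\omega_j$ in~\eqref{eq:dec}. Then
$\max\{\gamma_k-\bar\omega,0\}$ is nonincreasing for $k\ge k_1$, and it
contracts by the factor $1-\beta$ every $\tu+1$ steps. This
proves~\eqref{eq:iss}, and hence $\limsup_k\gamma_k\le1$.

Claim (iii): Use~\eqref{eq:iss} and Assumption~\ref{as:model}(i). Stability
follows because $k_0=0$ for all sufficiently small histories.
\end{proof}

\begin{remark}
Let $\tl=\tu$, and consider the scheme of Remark~\ref{rem:source} with the same
constraint polytope $\mc Y$. Continue any feasible nominal plan $\hat s_l$ by
its terminal law. Then $\hat s_l\to0$, since~\eqref{eq:Dinv} gives
$F\mc Z_s\oplus F_d\mc Z_s\subseteq(1-\beta)\mc Z_s$. For large $N$, the sets
$\mc C_l=\hat s_l+\mc Z_s$, $l\ge1$, are therefore feasible
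for~\eqref{eq:P1} with one template, singleton history polytopes and
one-element blocks. So Theorem~\ref{th:loop} covers every initial history
covered by that scheme.
\end{remark}

\section{Region of attraction and limiting tube}\label{sec:opt}

We now compare Algorithm~\ref{alg} with all causal controllers for the
uncertain lifted model
\begin{equation}\label{eq:incl}
s_{k+1}\in\mc F_1(s_k,s_{k-\tau_k},u_k),\qquad\tau_k\in\T .
\end{equation}
A causal controller may be any function of all states up to time $k$ and all
earlier delays. In case (M) it may also use $\tau_k$.

\subsection{Safe sequences}

Let $\Smax(\T)\subseteq\mc S^{\tu+1}$ be the set of histories from which some
causal controller ensures $(s_k,u_k)\in\mc Y$ for all $k\ge0$ and all solutions
of~\eqref{eq:incl}. Call a sequence $s_{-\tu},\dots,s_l$ \emph{safe} if every
$\tu+1$ consecutive terms form an element of $\Smax(\T)$.

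\begin{lemma}[Maximal set]\label{le:max}
The set $\Smax(\T)$ is compact and convex. For a safe sequence ending at time
$l$, let $\mc G\subseteq\mc S$ be the set of states that extend it safely. Then
$\mc G$ is nonempty, compact and convex, and
\[
\big(\{s_l\},\conv\{s_{l-\tau}:\tau\in\T\}\big)\to\mc G .
\]
\end{lemma}

\begin{proof}
Call $\mathbb S\subseteq\mc S^{\tu+1}$ invariant if each history in $\mathbb S$
admits inputs $u_\tau$, $\tau\in\T$, all equal in case (U), with two
properties: $(s_0,u_\tau)\in\mc Y$, and every point of
$\mc F_1(s_0,s_{-\tau},u_\tau)$ gives a shifted history in $\mathbb S$. The
histories reachable under a controller that satisfies the constraints form an
invariant set. Conversely, an invariant set defines such a controller. So
$\Smax(\T)$ is the largest invariant set.

The convex hull of an invariant set is invariant by~\eqref{eq:sub}. Its closure
is invariant because $\mc Y$ is compact and $h$ is continuous. Thus
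$\Smax(\T)$ and its section $\mc G$ are compact and convex. The remaining
statements follow from invariance and Lemma~\ref{le:rules}(ii).
\end{proof}

For a positive integer $L$, put
\[
\delta=2R/L,\qquad M=L^{n_\psi},
\]
and divide $R\Bl$ into $M$ closed \emph{grid cubes} of side $\delta$.

\begin{lemma}[Saturation]\label{le:sat}
Let a safe sequence end at time $v_0$, and let $q\ge0$ be an integer. Let $I$
be an interval that starts at $v_0$ and has at least $M(L+q)$ elements. Let $J$
be a set of indices with $-\tu\le\min J\le v_0$ such that
\begin{equation}\label{eq:access}
k-j\in\T\quad\text{whenever } k\in I,\ j\in J,\ j\le k-q .
\end{equation}
Then there are a safe extension up to some $v\in I$ and a nonempty compact
convex set $\mc K\subseteq\mc S$ such that
\begin{gather}
\mc K\subseteq\conv\{s_j:v_0\le j\le v\}\oplus\delta\Bl,\label{eq:satA}\\
(\mc K,\mc D)\to\mc K\oplus\delta\Bl,\qquad
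\mc D=\conv\{s_j:j\in J,\ j\le v\}.\label{eq:satB}
\end{gather}
\end{lemma}

\begin{proof}
Start with $v=v_0$. For $i\in[0,L]$, let $\mc O_i\subseteq\mc S$ be the set of
values of $s_{v+q+i}$ over all safe extensions of the sequence fixed up to time
$v$. These sets are nonempty and compact. Suppose that some $\mc O_i$ contains
a point at distance more than $\delta$ from $\{s_j:v_0\le j\le v\}$. Extend the
sequence safely through that point up to time $v+q+L$, replace $v$ by $v+q+L$,
and repeat.

The chosen points and $s_{v_0}$ are pairwise more than $\delta$ apart, so no
two of them share a grid cube. The procedure therefore stops with
$v\le v_0+(M-1)(L+q)$. Then
$\mc K=\frac1L\bigoplus_{i=0}^{L-1}\conv\mc O_i$ satisfies~\eqref{eq:satA}.

For $i<L$, the instant $k=v+q+i$ lies in $I$. By~\eqref{eq:access},
$\mc D\subseteq\conv\{s_{k-\tau}:\tau\in\T\}$ along every safe extension.
Lemmas~\ref{le:max} and~\ref{le:rules}(ii) give
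$(\conv\mc O_i,\mc D)\to\conv\mc O_{i+1}$. Averaging these transitions gives
$(\mc K,\mc D)\to\frac1L\bigoplus_{i=1}^{L}\conv\mc O_i$. The last set lies in
$\mc K\oplus\delta\Bl$, because $\conv\mc O_L\subseteq\conv\mc O_0\oplus2R\Bl$.
\end{proof}

\subsection{A nearly maximal region}

In this subsection, Assumption~\ref{as:term} holds, $\eps\in(0,1)$, and
\begin{equation}\label{eq:L}
L=\Big\lceil\frac{16\kappa R}{\eps(1-\mu)}\Big\rceil .
\end{equation}
A \emph{grid design} uses grid cubes as history polytopes. Its templates are
$\mc Z$ and all convex hulls of nonempty unions of grid cubes.

We will construct feasible solutions by averaging tubes that are allowed to
jump occasionally. These tubes appear only in the proofs.

\begin{definition}[Auxiliary tube]
Fix a schedule and $\varphi\in\mc S^{\tu+1}$. An auxiliary tube is a rule that
generates nonempty compact convex sets $\mc A_l\subseteq\mc S$, constant on
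blocks, with $\mc A_l=\{\varphi_l\}$ for $l\le0$. At step $l\in[0,N-1]$ it
names a nonempty compact convex set $\mc G_l\subseteq\mc S$ and does one of two
things:
\begin{itemize}
\item it sets $\mc A_{l+1}=\mc G_l$; or
\item it receives an arbitrary point $s\in\mc G_l$ and sets
$\mc A_{l+1}=\{s\}$. This is allowed only if $l+1$ is a point instant.
\end{itemize}
Its decisions may depend on the points received earlier. Step $l$ is
\emph{regular} if there is a convex set $\mc D$ with
\begin{equation}\label{eq:reg}
(\mc A_l,\mc D)\to\mc G_l\oplus\delta\Bl,\qquad
\mc A_{l-\tau}\subseteq\mc D\oplus\delta\Bl\quad\text{for all }\tau\in\T .
\end{equation}
\end{definition}

\begin{lemma}[Averaging]\label{le:avg}
Let $N=(L+1)P$ with $P\ge\tu$, and let every multiple of $P$ in $[0,N]$ start a
block. Suppose that there are $L$ auxiliary tubes for $\varphi$ such that,
whatever points they receive, each step is regular for all but at most one of
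them. Then~\eqref{eq:P1} with the grid design is feasible at $k=0$ for the
history $(1-\eps)\varphi$.
\end{lemma}

\begin{proof}
Let $\eta=\eps(1-\mu)/2$, so that $4\kappa\delta\le\eta$. Put
$\alpha_l=1-\eps$ for $l<0$, and
$\alpha_l=(1-\eps)\max\{0,1-\lfloor l/P\rfloor/L\}$ for $l\ge0$. Then
\begin{equation}\label{eq:alpha}
|\alpha_j-\alpha_l|\le1/L\quad\text{for } j\in[l-\tu,l+1],\qquad
\alpha_l+\mu(1+\eta-\alpha_l)\le1-\eta .
\end{equation}
Let $\bar{\mc A}_l$ and $\bar{\mc G}_l$ be the Minkowski averages of $\mc A_l$
and $\mc G_l$ over the $L$ tubes. Define
\[
\mc E_l=\alpha_l\bar{\mc A}_l\oplus(1+\eta-\alpha_l)\mc Z,\qquad
\hat{\mc G}_l=\alpha_{l+1}\bar{\mc G}_l\oplus(1+\eta-\alpha_{l+1})\mc Z .
\]
By~\eqref{eq:alpha}, $\mc E_l\subseteq\mc S$. Let
$\mc E_l^\sharp=(1+\eta)\mc Z$ if $\alpha_l=0$. Otherwise let $\mc E_l^\sharp$
be the convex hull of the grid cubes that meet $\mc E_l$. Then $\mc E_l^\sharp$
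is a cross-section, it is constant on blocks, and
$\mc E_l\subseteq\mc E_l^\sharp\subseteq\mc E_l\oplus\delta\Bl$.

Call $\mathbf C_l$ \emph{matched} if the auxiliary tubes can be run up to time
$l$ so that $\mc C_j\subseteq\mc E_j$ at the point instants and
$\mc C_j=\mc E_j^\sharp$ at all other $j\in[0,l]$. Since $0\in\mc Z$, we have
$(1-\eps)\varphi_j\in\mc E_j$ for $j\le0$. So $\mathbf C_0=(\{s_0\})$ is
matched, and every matched sequence satisfies
$\mc C_j\subseteq\mc E_j\oplus\delta\Bl$ for all $j\in[-\tu,l]$. It suffices to
show, by backward induction, that every matched $\mathbf C_l$ lies in
$\mc R_l$.

For $l=N$ this holds because $\alpha_j=0$ on $[N-\tu,N]$ and $1+\eta\le1/\mu$.

Let $l<N$. Take the transition in~\eqref{eq:reg} from each tube, with weight
$\alpha_l/L$. If step $l$ is not regular for one tube, use
$(\mc Z,\mc Z)\to\mc Z$ in its place. Add
$(\mc Z,\mc Z)\xrightarrow{1,\,\mu\mc Y}\mc Z$ with weight $1+\eta-\alpha_l$.
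By Lemma~\ref{le:rules}(i) and~\eqref{eq:alpha}, the result is a transition
\[
(\mc C',\mc D')\xrightarrow{1+\eta,\ (1-\eta)\mc Y}\mc G'
\]
with $\mc D'$ convex.

Four effects separate these sets from the required ones, and each has size at
most $\delta$:
\begin{enumerate}[(a)]
\item one summand of weight at most $1/L$ may have been replaced by $\mc Z$;
\item $\mc C_j$ may exceed $\mc E_j$;
\item $\alpha_j$ may differ from $\alpha_l$;
\item \eqref{eq:reg} has the tolerance $\delta$.
\end{enumerate}
The first set is affected by (a) and (b), the second by all four, and the third
by (a), (c) and (d). Hence
\[
\mc C_l\subseteq\mc C'\oplus2\delta\Bl,\qquad
\mc D_l\subseteq\mc D'\oplus4\delta\Bl,\qquad
\mc G'\subseteq\hat{\mc G}_l\oplus3\delta\Bl .
\]
Lemma~\ref{le:rules}(iii), applied with $4\delta$, gives
$(\mc C_l,\mc D_l)\to\hat{\mc G}_l$.

If $l+1$ is not a point instant, then
$\hat{\mc G}_l=\mc E_{l+1}\subseteq\mc E_{l+1}^\sharp$, and
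$(\mathbf C_l,\mc E_{l+1}^\sharp)$ is matched. If $l+1$ is a point instant,
take any $s\in\hat{\mc G}_l$ and decompose it according to the definition of
$\hat{\mc G}_l$. Give each tube that receives a point its component. Then
$s\in\mc E_{l+1}$, so $(\mathbf C_l,\{s\})$ is matched. In both cases the
induction hypothesis places $\hat{\mc G}_l$ inside a target of $\mathbf C_l$.
\end{proof}

\begin{theorem}[Nearly maximal region]\label{th:region}
Let Assumptions~\ref{as:model} and~\ref{as:term} hold, let $\eps\in(0,1)$, and
define $L$ by~\eqref{eq:L}.
\begin{enumerate}[(i)]
\item For every history in $(1-\eps)\Smax(\T)$, there is an explicit grid
design, depending on that history, for which~\eqref{eq:P1} is feasible at
$k=0$. The size of its QPs is bounded by a constant that depends only on the
model, the terminal sets, $\eps$ and $\tl$. In particular, the bound does not
depend on $\tu$.
\item Let $d\ge4L^{n_\psi+1}$ be an integer and
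$\T_d=[\max\{0,\tl-d\},\tu+d]$. There is one schedule for
which~\eqref{eq:P1}, with the grid design, is feasible at $k=0$ for the last
$\tu+1$ terms of every history in $(1-\eps)\Smax(\T_d)$. Its QPs have size at
most $c\,(1+\tu/d)^2$, where $c$ depends only on the model, the terminal sets
and $\eps$.
\end{enumerate}
In both cases, Theorem~\ref{th:loop} applies to every history
of~\eqref{eq:plant} whose lift is of the stated form.
\end{theorem}

\begin{proof}
In each case we construct a schedule and auxiliary tubes $t=0,\dots,L-1$ for
Lemma~\ref{le:avg}. Each tube keeps its own safe sequence $s_j$, which starts
with $\varphi$. We say that the tube \emph{follows} at step $l$ if
$\mc A_l=\{s_l\}$, it names the set $\mc G$ of Lemma~\ref{le:max}, and it
appends the received point to its sequence.

\smallskip
Claim (i): Let $\varphi\in\Smax(\T)$, $P=\tu$, $N=(L+1)\tu$ and
$\ell=M(L+\tl)$.

\emph{The schedule.} Assign to each $\varphi_j$ a grid cube that contains it.
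For $i\in[0,\tu)$, let $\mc H_i$ be the collection of cubes assigned to
$\varphi_{i-\tu},\dots,\varphi_0$. These collections are nonempty and decrease
with $i$. So $[0,\tu)$ splits into at most $M$ intervals on which $\mc H_i$ is
constant. Call such an interval $[a,a')$ \emph{long} if $a'-a\ge(L+3)\ell$.

For each long interval and each $r\in[0,L]$, make $r\tu+[a+L,a'-L)$ a block.
All other instants are point instants. This includes the multiples of $\tu$.
There are at most $(L+1)M(L+3)\ell+1$ blocks, so Proposition~\ref{pr:size}
gives a size bound independent of $\tu$.

\emph{The tubes.} For each long interval and each $r\in[0,L]$, tube $t$ has the
\emph{stretch} and \emph{slot}
\[
\Sigma_r=r\tu+[a+t+1,\ a'-L+t-1],\qquad
I_r=r\tu+a+(L+1-r)\ell+[0,\ell).
\]
The slot lies in the stretch and ends at least $\tl$ steps before the stretch
does. The tube follows at every step $l$ for which neither $l$ nor $l+1$ lies
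in a stretch.

At the step that enters $\Sigma_r$, the tube extends its safe sequence up to
the first instant after $\Sigma_r$. In doing so it applies Lemma~\ref{le:sat}
with
\[
I=I_r,\qquad q=\tl,\qquad J=\{j: j\ge\min I_r+\ell-\tu\}.
\]
Condition~\eqref{eq:access} holds, and $-\tu\le\min J\le\min I_r$. The tube
sets $\mc A_l=\mc K$ for all $l\in\Sigma_r$. At the step $l$ that leaves
$\Sigma_r$, it names $\mc G_l=\{s_{l+1}\}$.

The entering steps $r\tu+a+t$ and the leaving steps $r\tu+a'-L+t-1$ are
pairwise distinct over all tubes. It remains to show that all other steps are
regular.

Suppose that the tube follows at step $l$. Take
$\mc D=\conv\{s_j:j\in[l-\tu,l-\tl]\}$. Neither $l$ nor $l-\tu$ lies in a
stretch. So any stretch that meets $[l-\tu,l-\tl]$ lies strictly between
$l-\tu$ and $l$, and its slot lies in $[l-\tu,l-\tl]$. Now~\eqref{eq:satA} and
Lemma~\ref{le:max} give~\eqref{eq:reg}.

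Suppose that $l,l+1\in\Sigma_r$. Take $\mc D$ from~\eqref{eq:satB}. We check
that $\mc A_j\subseteq\mc D\oplus\delta\Bl$ for all $j\in[l-\tu,l]$. For
$j\in\Sigma_r$ this is~\eqref{eq:satA}. For earlier $j$ there are two cases.
\begin{itemize}
\item Let $r\ge1$. Then $l-\tu\in\Sigma_{r-1}$ and $\min J=\min I_{r-1}$. So
$\mc D$ contains the states indexed by $I_{r-1}$ and all states between the two
stretches, including those of any intermediate slots. The inclusion follows
from~\eqref{eq:satA}.
\item Let $r=0$. Then $\min J<0$, so the same argument covers $j\ge0$. For
$j<0$, note that both $l$ and $\min J+\tu=a+(L+2)\ell$ lie in $[a,a')$. Hence
$\mc H_l=\mc H_{\min J+\tu}$, and $\varphi_j$ shares a cube with some
$\varphi_{j'}$, $j'\in J$.
\end{itemize}
Lemma~\ref{le:avg} now proves the claim.

\smallskip
Claim (ii): Here safe sequences refer to $\T_d$, and $\varphi\in\Smax(\T_d)$.
Put $g=\lfloor d/(2L)\rfloor\ge2M>L$ and $\ell=Lg\le d/2$.

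\emph{The schedule.} Let $P$ be the least multiple of $g$ with $P\ge\tu$, and
let $N=(L+1)P$. The point instants are $0,\dots,L-1$. The other blocks are
$[L,g),[g,2g),\dots$, cut off at $N$. Their number is $O(1+\tu/d)$, with a
constant depending only on $L$. Proposition~\ref{pr:size} with $b_0=L$ gives
the size bound.

\emph{The tubes.} Tube $t$ follows at the steps $l<t$. These steps are regular
because $\T\subseteq\T_d$. At step $t$ it extends its safe sequence by applying
Lemma~\ref{le:sat} successively for $i=0,1,\dots$, with $q=0$ and
\[
I_i=[i\ell+L,(i+1)\ell),\qquad
J_i=\{j:\ \tl-d\le k-j\le\tu+d\ \text{ for all }k\in I_i\}.
\]
The hypotheses hold, since $I_i$ has at least $ML$ elements and
$i\ell-\tu\in J_i$. This gives instants $v_i$ and sets $\mc K_i$. For $l>t$,
put $\mc A_l=\mc K_{i(l)}$, where $i(l)=\lfloor(l+tg)/\ell\rfloor$. These sets
are constant on blocks.

Call step $l$ exceptional for tube $t$ if $l=t$ or if $\ell$ divides $l+1+tg$.
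Each step is exceptional for at most one tube. Let $l>t$ be any other step, put
$i=i(l)$, and take $\mc D=\conv\{s_j:j\in J_i,\ j\le v_i\}$. Fix $\tau\in\T$,
$j=l-\tau$ and $k\in I_i$.
\begin{itemize}
\item If $j\le t$, then $|k-j-\tau|=|k-l|<2\ell\le d$. So $j\in J_i$ and
$\mc A_j=\{s_j\}\subseteq\mc D$.
\item If $j>t$, then $i(j)\le i$. Every $j'\in I_{i(j)}$ satisfies
\[
|k-j'-\tau|\le|k-(l+tg)|+|j'-(j+tg)|<2\ell\le d .
\]
So $I_{i(j)}\subseteq J_i$. Since $v_{i(j)}\le v_i$, \eqref{eq:satA} gives
$\mc A_j\subseteq\mc D\oplus\delta\Bl$.
\end{itemize}
Together with~\eqref{eq:satB}, this shows that step $l$ is regular.
Lemma~\ref{le:avg} completes the proof.
\end{proof}

\begin{remark}
For the common class $0\le\tau_k\le\tu$, part~(i) gives one size bound for all
$\tu$. Part~(ii) also covers long transport delays. For example, with $d$ a
fixed fraction of a sufficiently large $\tu$, the size depends on neither delay
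bound. These statements count the variables and constraints of the QPs. They do
not count the storage of the history or the work of forming the QP data from
it.
\end{remark}

\subsection{Necessity of the terminal assumption}

The next result does not use Assumption~\ref{as:term}.

\begin{theorem}[Nearly minimal tube]\label{th:tube}
Suppose that $\mc W=-\mc W$ and that $h$ is even. Let $\mc Y'=-\mc Y'$ be a
polytope with the origin in its interior, and define $R$ and $\kappa$ for
$\mc Y'$ in place of $\mc Y$. Let $\eps\in(0,1)$ and
$L=\lceil12\kappa R/\eps\rceil$, and assume that
\[
\tu-\tl\ge3L^{n_\psi+1}.
\]
Suppose that, from some history, some causal controller makes every solution
of~\eqref{eq:incl} satisfy $(s_k,u_k)\in\mc Y'$ for all but finitely many $k$.
Then there is a polytope $\mc Z\supseteq\mc W$ with
\[
(\mc Z,\mc Z)\xrightarrow{1,\ (1+\eps)\mc Y'}\mc Z .
\]
Consequently, if $(1+\eps)\mc Y'\subset\operatorname{int}\mc Y$, then
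Assumption~\ref{as:term} holds with $\mc Y_f=(1+\eps)\mc Y'$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{le:rules}--\ref{le:sat} with $\mc Y'$ in place of $\mc Y$.
There is a finite closed-loop trajectory all of whose continuations remain in
$\mc Y'$. Otherwise, successive extensions would give a solution that leaves
$\mc Y'$ infinitely often. After $\tu+1$ further steps the history lies in
$\Smax(\T)$. Take it as the start of a safe sequence.

Let $\ell=ML$. Apply Lemma~\ref{le:sat} successively for $i=0,1,\dots$, with
$q=0$ and
\[
I_i=[i\ell,(i+1)\ell),\qquad J_i=[(i+1)\ell-1-\tu,\ i\ell-\tl].
\]
We obtain $(\mc K_i,\mc D^i)\to\mc K_i\oplus\delta\Bl$, where
$\mc D^i=\conv\{s_j:j\in J_i\}$. Each $J_i$ has at least $2\ell$ elements, so
it contains $[(i-a)\ell,(i-a+1)\ell)$ for an integer $a\ge0$ independent of
$i$. By~\eqref{eq:satA}, $\mc K_{i-a}\subseteq\mc D^i\oplus\delta\Bl$ for
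$i\ge a$.

Put $\mc K=\frac1L\bigoplus_{t=1}^L\mc K_{ta}$ and
$\mc D=\frac1L\bigoplus_{t=1}^L\mc D^{ta}$. Then
$(\mc K,\mc D)\to\mc K\oplus\delta\Bl$ and
\[
\mc K\subseteq\Big(\frac1L\bigoplus_{t=0}^{L-1}\mc K_{ta}\Big)\oplus\delta\Bl
\subseteq\mc D\oplus2\delta\Bl .
\]
Choose a polytope $\mc P$ with
$\mc P\subseteq\mc K\subseteq\mc P\oplus\delta\Bl$. Since
$2\kappa\delta\le\eps/3$, Lemma~\ref{le:rules}(iii) gives
\[
(\mc P,\mc P)\xrightarrow{1-\eps/3,\ (1+\eps/3)\mc Y'}\mc P .
\]
By symmetry the same holds for $-\mc P$. Let
$\mc Z=(\mc P\oplus(-\mc P))/(2-2\eps/3)$. Lemma~\ref{le:rules}(i) and the
inequality $(1+\eps/3)/(1-\eps/3)\le1+\eps$ give the required transition. At
$s=p=0$ it yields $Bu+\mc W\subseteq\mc Z$ for some $u$. Symmetry and convexity
then give $\mc W\subseteq\mc Z$.
\end{proof}

With this terminal set, Theorem~\ref{th:loop}(ii) gives convergence to
$(1+\eps)\mc Y'$. Under the hypotheses of Theorem~\ref{th:tube}, arbitrary
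memory therefore improves on the ultimate bound of Algorithm~\ref{alg} by at
most the factor $1+\eps$.

\section{Examples}\label{sec:ex}

\subsection{An inverted pendulum with a time-varying delay}

Take the pendulum of~\cite{source}, with $p$ denoting the delayed state:
\[
x_1^+=x_1+0.49\sin p_2+0.1u+w_1,\qquad x_2^+=x_2+0.1x_1+w_2 .
\]
Let $\|w\|\le0.01$, $|x_1|\le2\pi$ and $|u|\le5$, and narrow the angle
constraint to $|x_2|\le0.5$. On this range,
$|0.49\sin p_2-0.48p_2|\le0.011|p_2|$. Replace $0.49\sin p_2$ by $0.48p_2$ in
the predictor. Then Assumption~\ref{as:model} holds with $\Psi(x)=x$,
$\mc W=0.01\Bl$, $h=1.1|p_2|$ and $\omega(w)=100\|w\|$.

Put $\zeta=x_1+2x_2$ and
\[
\mc Z=\{|x_2|\le0.08,\ |\zeta|\le0.04\}\supseteq\mc W,\qquad
u=-10(1.2\zeta-0.4x_2+0.48p_2).
\]
For $x,p\in\mc Z$, each component of the total error is at most $0.011$. Hence
$|\zeta^+|\le0.033$ and $|x_2^+|\le0.064+0.004+0.011<0.08$. Also $|x_1|\le0.2$
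and $|u|\le1.2$. So Assumption~\ref{as:term} holds in case (M) with $\mu=1/4$
and $\beta=1/20$. Theorems~\ref{th:loop} and~\ref{th:region} then apply to
every bounded range of measured delays, whereas~\cite{source} treats the
constant delay $2$.

\subsection{The width condition in Theorem~\ref{th:tube} is needed}

Let $\mc W=\Bl$, $h=0$, $B=0$ and $\Delta=\tu-\tl$. Consider the state
$s=(y,z)$ with
\[
y_{k+1}=\tfrac12y_k+w_{1,k},\qquad
z_{k+1}=-\tfrac12z_k+y_{k-\tau_k}+w_{2,k}.
\]
From the zero history, $|y_j|\le2$ and $|y_j-y_{j'}|\le4(1-2^{-|j-j'|})$. Put
$p_k=y_{k-\tau_k}$. The time indices of $p_k$ and $p_{k-1}$ differ by at most
$\Delta+1$, so $|p_k-\frac12p_{k-1}|\le3-2^{-\Delta}$. In
\[
z_{k+1}=\sum_{i\ge0}(-\tfrac12)^i(p_{k-i}+w_{2,k-i}),
\]
the remaining terms contribute at most $3$. Thus $|z_k|\le6-2^{-\Delta}$.

On the other hand, let $\mc Z\ni0$ be a polytope with $(\mc Z,\mc Z)\to\mc Z$.
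It contains points with $y=\pm2$. Using these alternately as the delayed state,
with alternating $w_2$, drives $|z|$ toward $6$. Hence, for
$\mc Y'=\{|y|\le2,\ |z|\le6-2^{-\Delta},\ |u|\le1\}$, the conclusion of
Theorem~\ref{th:tube} requires $\Delta\ge\log_2(1/(6\eps))$.

\section{Conclusions}\label{sec:con}

We extended the closed-loop guarantees of tube-based Koopman MPC from a known
constant delay to arbitrary delay variation in a known range. Given an
invariant terminal polytope, the controller recovers the maximal region of the
uncertain lifted model up to a factor $1-\eps$, with QPs whose size does not
depend on the upper delay bound. For symmetric data and wide ranges, the
terminal assumption and the limiting tube are optimal up to a factor $1+\eps$.

Theorem~\ref{th:loop} holds for designs of any size, but the designs used in
Theorem~\ref{th:region} are far too large for direct implementation. We do not
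bound the closed-loop cost. The width required in Theorem~\ref{th:tube} lies
between a logarithm and a power of $1/\eps$, and its exact order remains open.

\end{document}
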